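# Depth-adaptive randomised block-coordinate Frank-Wolfe algorithm with minimax regret over networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online learning over a network whose agents observe random coordinates of their subgradients and solve at most one linear optimisation problem per round. Li et al. derived an $O(\sqrt T)$ regret bound for this problem when the optimum is an interior point. We give an algorithm that needs no such hypothesis and adapts to the unknown distance $\eta$ from the comparator to the boundary. The regret of every agent is $O(\min\{T^{3/4},\sqrt T/\eta\})$ for convex losses and $O(\min\{T^{2/3},\eta^{-2}\log T\})$ for strongly convex losses. The losses may be non-smooth, the bounds are dimension-free, and the network and the sampling contribute only additive terms. Matching lower bounds determine the dimension-free minimax regret up to absolute constants, for every connected network and all sampling probabilities.

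## 1 Introduction

In distributed online learning, a projection onto the constraint set is often the most expensive operation. The Frank-Wolfe method [2] uses a linear optimisation oracle instead. With one call per round, a single learner attains regret $O(T^{3/4})$ for convex losses [3] and $O(T^{2/3})$ for strongly convex losses [4, 5]. The exponent $3/4$ was recently shown to be optimal in high dimension [6, 7].

The method was brought to networks in [8]. For general sets and Lipschitz losses, the best network bounds known to us are $O(T^{3/4})$ and $O(T^{2/3}\log^{1/3}T)$ [9], both with full subgradients. Faster rates have been obtained for polytopes [10], for curved sets [5, 11], for smooth losses at the price of a dimension factor [12], and with separation oracles [13].

An interior optimum is another source of speed. It gives linear convergence offline [14] and fast online rates for smooth stochastic losses [15]. Building on [15, 16], Li et al. [1] considered agents that compute only random coordinates of their subgradients. Assuming that the minimisers of the cumulative objectives are interior, they derive a regret bound of order $\sqrt T$ for the average decision. Their abstract announces $T^{1/4}$ for strongly convex losses. Their analysis does not cover boundary optima or identify the correct dependence on the problem parameters.

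Our contributions are as follows.

- For convex losses, we bound the regret of each agent against each feasible point in terms of that point's distance from the boundary. A single run gives $O(\sqrt T)$ against interior points and $O(T^{3/4})$ against all points.
- For strongly convex losses, we obtain $O(\log T)$ against interior points, which improves on both rates in [1]. To our knowledge, this is the first logarithmic regret for non-smooth adversarial losses on general sets with one oracle call per round. The same run gives $O(T^{2/3})$ against all points. This removes the logarithm in [9], although we use more communication rounds.
- We prove that the dependence on the horizon, the distance from the boundary, the network and the sampling probabilities is optimal.

Section 2 fixes notation, Section 3 describes the algorithm, and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

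## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $a_+=\max\{a,0\}$. A bar denotes an average over agents. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C$ denotes such a constant. The constraint set $\mathcal M\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

### 2.2 Graph

The $n$ agents are the vertices of a connected undirected graph of diameter $\Delta$. An *averaging routine* of length $\tau$ uses $\tau$ exchanges between neighbours to turn inputs $a_j$ into outputs $\sum_jA_{ij}a_j$. Here $A$ is doubly stochastic and
$$\frac1{2n}\le A_{ij}\le\frac3{2n}.\tag{1}$$

Any of the following standard routines can be used.

- Gossip with a doubly stochastic matrix $B$ satisfying $\|B-\mathbf 1\mathbf 1^\top/n\|\le1-\rho$ gives $A=B^\tau$, with $\tau=\lceil\rho^{-1}\ln 2n\rceil$.
- If $B$ is symmetric, accelerated gossip gives $\tau\lesssim\rho^{-1/2}\ln 2n$ [9, 18].
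- Summing and broadcasting along a breadth-first tree gives the exact average, with $\tau\le2\Delta$ [18].

### 2.3 Regret

Let $x_i(t)$ and $f_{t,i}$ be the decision and the loss of agent $i$ in round $t$. Its regret against $u\in\mathcal M$ is
$$R_i(u)=\sum_{t=1}^T\frac1n\sum_{j=1}^n\big(f_{t,j}(x_i(t))-f_{t,j}(u)\big).$$
By convexity, a bound for every agent also bounds the regret of the average decision used in [1].

### 2.4 Definitions

**Definition 1:** The *depth* of $u\in\mathcal M$ is $\eta(u)=\max\{\eta\ge0:u+\eta\mathbb B\subseteq\mathcal M\}$. We set $1/0=\infty$.

**Definition 2:** An *$(L,\mu)$-loss* is a function $f$ with a subgradient selection satisfying $\|\nabla f(x)\|\le L$ and
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\mathcal M).$$

We take $0\le\mu\le L/D$ and write $\kappa=\mu D/L$. If $D$ is the exact diameter, then $\mu\le2L/D$ always holds, so this convention costs at most a factor of two.

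## 3 Problem description and algorithm design

In round $t$, agent $i$ chooses $x_i(t)\in\mathcal M$ and observes $W_i(t)\nabla f_{t,i}(x_i(t))$. The mask $W_i(t)$ is diagonal with Bernoulli$(p_i)$ entries, where $p_i>0$. The agent may then make one oracle call, which returns a minimiser over $\mathcal M$ of a chosen linear function. Finally, it exchanges messages with its neighbours. Put
$$\sigma^2=\frac1{n^2}\sum_i\frac1{p_i},\qquad p_{\min}=\min_ip_i .$$

The agents share a starting point $x_0\in\mathcal M$. Outside Section 4, we replace each loss $f$ by $f(x_0+Dx)/(LD)$ and transform the set accordingly. Thus $x_0=0$, $L=D=1$ and $\mu=\kappa\le1$.

Let $b=\max\{\tau,\lceil5\sigma^2\rceil\}$ and $K=\lfloor T/(2b)\rfloor$. For $0<N\le T$, let $\ell(N)=\ln(eT/N)$ and
$$\begin{aligned}
h(N)&=N^{1/2}T^{-1/4},&\psi(N)&=8(Tb+N\sqrt T)^{1/2}&&\text{if }\mu=0,\\
h(N)&=(\mu N/\ell(N))^{1/3},&\psi(N)&=8&&\text{if }\mu>0.
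\end{aligned}$$
In both cases $h$ is increasing and $h(N)/N$ is decreasing. The function $\psi$ is concave, non-decreasing and 4-Lipschitz.

**Algorithm 1 (agent $i$).** Initialise $x_i=r_i=\hat g_i^0=0$, $N_i=b$ and $\lambda_i=\psi(b)$. For each block $k=1,\dots,K$ of $2b$ rounds, do the following.

1. *Decision.* Throughout the block, play the point held at its start. Let $\hat g_i^k$ be the sum of the masked subgradients of the block, divided by $p_i$.

2. *Consensus step (first $b$ rounds).* Use the averaging routine to set
$$x_i\leftarrow\frac{\sum_jA_{ij}\lambda_jx_j}{\sum_jA_{ij}\lambda_j},\qquad r_i\leftarrow\sum_jA_{ij}(r_j+\hat g_j^{k-1}),\qquad N_i\leftarrow\sum_jA_{ij}N_j.$$
Then set $\lambda_i\leftarrow2b\mu k+\psi(N_i)$ and $h_i\leftarrow h(N_i)$.

3. *Frank-Wolfe step (each of the last $b$ rounds).* If $\|r_i\|\le8(1+h_i^2)$, do nothing. Otherwise let
$$w=r_i/\|r_i\|,\qquad v\in\arg\min_{x\in\mathcal M}\langle w,x\rangle,\qquad\alpha=\langle w,x_i-v\rangle.$$
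   - If $\alpha\ge1/h_i$, **move**: with $a=8(v-x_i)/\alpha$, set $x_i\leftarrow x_i+a/\lambda_i$ and $r_i\leftarrow r_i+a$.
   - Otherwise **shrink**: set $r_i\leftarrow r_i-4w$ and $N_i\leftarrow N_i+1$.

In any remaining rounds, play the last point.

The point $x_i-r_i/\lambda_i$ is a possibly infeasible gradient iterate. A move brings $x_i$ towards it, while a shrink pulls it towards $x_i$. This alternative is inspired by the infeasible projections of Garber and Kretzu [17]. Spreading communication over blocks follows [9].

The new ingredient is the counter $N_i$. Up to a tracking error, a shrink costs at most $4(1/h_i-\eta(u))$ against $u$, which is a gain when $u$ is deep. These gains pay for increasing $h_i$ and $\lambda_i$, so the depth need not be known.

## 4 Assumptions and results

**Assumption 1:** The agents know $x_0,T,L,D,\mu,\sigma$ and have an averaging routine of length $\tau$. They access $\mathcal M$ only through the oracle, which has a fixed but arbitrary rule for breaking ties.

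**Assumption 2:** Every $f_{t,i}$ is an $(L,\mu)$-loss. It may depend on the past and on the current decisions.

**Assumption 3:** The mask entries of round $t$ are mutually independent. They are also independent of the past and of the losses of round $t$.

**Theorem 1:** Let Assumptions 1–3 hold with $\mu=0$. For every agent $i$ and every fixed $u\in\mathcal M$, Algorithm 1 satisfies
$$\mathbb ER_i(u)\lesssim LD\left[\sqrt{(1+\tau+\sigma^2)T}+\min\Big\{T^{3/4},\frac{D\sqrt T}{\eta(u)}\Big\}\right].\tag{2}$$

**Theorem 2:** Let Assumptions 1–3 hold with $\mu>0$. For every agent $i$ and every fixed $u\in\mathcal M$, Algorithm 1 satisfies
$$\mathbb ER_i(u)\lesssim\frac{L^2}\mu\left[(1+\tau+\sigma^2)\ln(eT)+m\ln\frac{e\kappa T}{m^{3/2}}\right],\qquad m=\min\Big\{\frac{D^2}{\eta(u)^2},(\kappa T)^{2/3}\Big\}.\tag{3}$$

When the losses are fixed in advance, $u$ can be a best decision in hindsight $x^*$. No condition is placed on the minimisers at earlier times.

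If all $p_i=p$, then $\sigma^2=1/(np)$. Each agent can therefore sample a fraction $1/n$ of the coordinates without changing the order of either bound. For $p\ge1/n$ and $\eta(u)\gtrsim D$, accelerated gossip recovers the rates that [9] obtains with projections and full subgradients.

For the converse, call an algorithm *admissible* if it is a random mixture of deterministic algorithms that follow the protocol of Section 3 and make feasible decisions on every instance. Its computation and message sizes are unrestricted. It may know the graph and all numerical parameters, including $\eta$ below.

**Theorem 3:** Fix a connected graph, probabilities $p_i$ and $0\le\eta\le D/40$. Suppose that

- $T\ge\max\{\Delta+1,1/p_{\min}\}$ if $\mu=0$;
- $T\ge C_0\max\{\kappa^{-8},(\Delta+1)^4,p_{\min}^{-4}\}$ if $\mu>0$, where $C_0$ is a sufficiently large absolute constant.

Then, for all sufficiently large $d$ and every admissible algorithm, there are an agent $i$ and an instance, with losses fixed in advance, that has the following property. Some best decision $x^*$ has depth at least $\eta$, and $\mathbb ER_i(x^*)$ is at least an absolute constant times the right side of (2) or (3), respectively, evaluated at $\tau=\Delta$ and $\eta(u)=\eta$.

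Hence Algorithm 1 with tree averaging is minimax optimal.

## 5 Performance analysis

If $T<4b$, both upper bounds follow from $R_i(u)\le T$. We therefore assume $K\ge2$.

Let $N_i^k,\lambda_i^k,\tilde x_i^k$ be the values just after the consensus step of block $k$. Let $x_i^k,r_i^k$ be the values at the end of that block. Superscript $0$ denotes initial values.

Let $\omega_i^k\le b$ count the shrinks in block $k$, and let $s_i^k$ be the sum of their vectors $4w$. Thus $N_i^{k+1}=\sum_jA_{ij}(N_j^k+\omega_j^k)$, which also defines $N_i^{K+1}$. Put
$$G_i^k=\sum_jA_{ij}\hat g_j^{k-1},\qquad\delta_i^k=\lambda_i^k-\sum_jA_{ij}\lambda_j^{k-1},\qquad\Lambda_k=2b\mu k+\psi(b).$$

**Lemma 1:** The following statements hold.

(i) $b\le N_i^k\le kb$ for $k\ge1$, and $|N_i^k-N_j^k|\le b$. Hence $\bar N^k/2\le N_i^k\le2\bar N^k$.

(ii) $\lambda_i^k\ge\Lambda_k$, $|\lambda_i^k-\lambda_j^k|\le4b$ and $2b\mu\le\delta_i^k\le10b$.

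(iii) All points $x_i$ are feasible, and each oracle call decreases $\|r_i\|$ by at least 4.

(iv) At a shrink, $\langle w,x_i-u\rangle\le1/h_i-\eta(u)$ for every $u\in\mathcal M$.

*Proof:* By (1), the matrix $A'=2A-\mathbf 1\mathbf 1^\top/n$ is stochastic, and
$$(Aa)_i-(Aa)_{i'}=\frac12\sum_{j,j'}A'_{ij}A'_{i'j'}(a_j-a_{j'}).\tag{4}$$
Averaging therefore at least halves the spread of the counters. A block increases each counter by between $0$ and $b$, so (i) follows by induction.

The first two claims of (ii) follow from (i). Since $N_i^k\ge\sum_jA_{ij}N_j^{k-1}$, monotonicity and concavity of $\psi$ give $\delta_i^k\ge2b\mu$. Since $N_i^k-N_j^{k-1}\le2b$, we also have $\delta_i^k\le2b+8b$.

A move has step size $8/(\lambda_i\alpha)\le8h_i/\lambda_i$, which is at most one. For $\mu=0$ this follows from $\psi\ge8h$. For $\mu>0$, use $h_i^3\le\mu kb$ and the inequality $8y^{1/3}\le2y+8$ for $y\ge0$. Thus all updates of $x_i$ are convex combinations of feasible points.

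After a move, the squared norm of the residual is at most
$$\|r_i\|^2-16\|r_i\|+64h_i^2\le\|r_i\|^2-8\|r_i\|\le(\|r_i\|-4)^2.$$
A shrink reduces the norm by exactly 4. This proves (iii).

Finally, $u-\eta(u)w\in\mathcal M$ gives $\langle w,v\rangle\le\langle w,u\rangle-\eta(u)$. Together with $\alpha<1/h_i$, this proves (iv). □

Let $\mathbb E_k$ denote expectation conditional on the losses and masks of blocks $1,\dots,k-2$. These determine the state at the end of block $k-1$, as well as $\tilde x_i^k$, $N_i^k$ and $\lambda_i^k$.

The vector $G_i^k$ is a weighted sum of true subgradients, of norm at most $2b$, plus centred sampling errors. By Assumption 3 the errors are orthogonal in mean square. By (1), their sum has conditional second moment at most $2b\sum_jA_{ij}^2/p_j\le\frac92b\sigma^2\le b^2$. Hence
$$\mathbb E_k\|G_i^k\|^2\le9b^2.\tag{5}$$

We next treat the residual as a queue and apply the classical drift argument [22]. Define the non-decreasing thresholds $\theta_k=8+32h(\bar N^k)^2$ and the excesses $q_i^k=(\|r_i^k\|-\theta_k)_+$.

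**Lemma 2:** For $1\le k\le K$, we have $\sum_{l<k}\mathbb E\bar q^{\,l}\le13bk$. From the consensus step of block $k$ until the end of that block,
$$\|r_i\|\le\theta_k+\tfrac32\bar q^{\,k-1}+\|G_i^k\|.\tag{6}$$

*Proof:* Put $a_i=\sum_jA_{ij}q_j^{k-1}\le\frac32\bar q^{\,k-1}$. After consensus, $\|r_i\|\le\theta_k+a_i+\|G_i^k\|$. The norm does not increase during the rest of the block, which proves (6).

Since $h_i\le2h(\bar N^k)$, the agent calls the oracle whenever $\|r_i\|>\theta_k$. Lemma 1(iii) therefore gives
$$q_i^k\le(a_i+\|G_i^k\|-4b)_+ .$$
By (5), $\mathbb E_k(q_i^k)^2\le a_i^2-2ba_i+25b^2$. Double stochasticity gives $\sum_ia_i^2\le\sum_i(q_i^{k-1})^2$ and $\bar a=\bar q^{\,k-1}$. Averaging over agents and telescoping from $q_i^0=0$ proves the claim. □

Let $z_i=\lambda_ix_i-r_i$. A move leaves $z_i$ unchanged, and a shrink adds $4w$ to it. Its values at the ends of blocks thus satisfy
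$$z_i^k=\sum_jA_{ij}z_j^{k-1}+\xi_i^k,\qquad\xi_i^k=\delta_i^k\tilde x_i^k-G_i^k+s_i^k.\tag{7}$$

For $2\le k\le K$, define the virtual point
$$y^k=\frac1{\bar\lambda^k}\Big(\bar z^{k-1}+\frac1n\sum_j\delta_j^k\tilde x_j^k\Big).$$
It is determined by blocks $1,\dots,k-2$. Let $e_i^k$ be the largest distance from $y^k$ to one of the following points: $x_i^{k-2}$, or a value of $x_i$ from the consensus step of block $k$ to the end of that block.

**Lemma 3:** For every agent $i$,
$$b\sum_{k=2}^K\mathbb Ee_i^k\lesssim\sum_{k=1}^K\frac{b^2}{\Lambda_k}+\mathbb E\sum_{k=1}^K\frac{b\,h(\bar N^k)^2}{\bar\lambda^k}.$$

*Proof:* We have $\mathbb E\|\xi_i^k\|\le10b+3b+4b=17b$. By (4), (7) and induction, $\mathbb E\|z_i^k-z_j^k\|\le68b$ for all $i,j,k$.

Let $x$ be one of the points defining $e_i^k$, with accompanying values $r,\lambda,z$. Then
$$\bar\lambda^k(x-y^k)=r+(\bar\lambda^k-\lambda)x+(z-\bar z^{k-1})-\frac1n\sum_j\delta_j^k\tilde x_j^k .$$
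By Lemma 1(ii), the second and fourth terms have norms at most $24b$ and $10b$.

For $x=x_i^{k-2}$, the third term equals $z_i^{k-2}-\bar z^{k-2}-\bar\xi^{k-1}$. For all the other points, its norm is at most
$$\sum_jA_{ij}\|z_j^{k-1}-\bar z^{k-1}\|+14b+\|G_i^k\|.$$
In both cases the bound has expectation $O(b)$.

The first term is controlled by (6) for block $k$ or $k-2$, or it is $r_i^0=0$. Using Lemma 2, we conclude that
$$\bar\lambda^ke_i^k\le32h(\bar N^k)^2+Z_k,\qquad Z_k\ge0,\qquad\sum_{l=2}^k\mathbb EZ_l\lesssim bk.$$
Now $Z_k/\bar\lambda^k\le Z_k/\Lambda_k$, and $\Lambda_k$ is deterministic and non-decreasing. Summation by parts gives $\sum_{k\ge2}\mathbb EZ_k/\Lambda_k\lesssim b\sum_{k\ge1}1/\Lambda_k$, as required. □

The next lemma contains the negative term responsible for adaptivity.

**Lemma 4:** Let $N=\bar N^{K+1}\in[b,T]$ and
$$\Phi=\psi(N)+\int_0^N\frac{d\nu}{h(\nu)}+\sum_{k=1}^K\frac{b\,h(\bar N^k)^2}{\bar\lambda^k}.$$
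Then
$$\mathbb ER_i(u)\le C\Big(b+\sum_{k=1}^K\frac{b^2}{\Lambda_k}\Big)+\mathbb E\big[C\Phi-4\eta(u)N\big].\tag{8}$$

*Proof:* Block $K$ and the remaining rounds cost at most $4b$. Fix $2\le k\le K$ and a round $t$ of block $k-1$. Agent $j$ plays $x_j^{k-2}$ in that round; let $g_{t,j}$ be its subgradient. Definition 2 gives
$$\begin{aligned}
f_{t,j}(x_i^{k-2})-f_{t,j}(u)&\le\|x_i^{k-2}-x_j^{k-2}\|+\langle g_{t,j},x_j^{k-2}-u\rangle-\tfrac\mu2\|x_j^{k-2}-u\|^2\\
&\le\langle g_{t,j},y^k-u\rangle-\tfrac\mu2\|\tilde x_j^k-u\|^2+e_i^k+4e_j^k.
\end{aligned}$$
Here we used that $\frac\mu2\|\cdot-u\|^2$ is 1-Lipschitz on $\mathcal M$.

Put $V_k=\frac1n\sum_j\|\tilde x_j^k-u\|^2$. The sampling is unbiased, and $y^k$ is determined before block $k-1$. The expected regret of that block is therefore at most
$$\mathbb E\big[\langle\bar G^k,y^k-u\rangle-b\mu V_k+2be_i^k+8b\bar e^k\big].\tag{9}$$

Let $P_k=\|\bar z^k-\bar\lambda^ku\|^2/(2\bar\lambda^k)$. Since $\bar\lambda^k=\bar\lambda^{k-1}+\bar\delta^k$, the point $y^k$ is a convex combination of $\bar z^{k-1}/\bar\lambda^{k-1}$ and the $\tilde x_j^k$. Convexity and $\delta_j^k\ge2b\mu$ give
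$$\tfrac12\bar\lambda^k\|y^k-u\|^2\le P_{k-1}+b\mu V_k+\tfrac12(\bar\delta^k-2b\mu).$$
By (7), $\bar z^k=\bar\lambda^ky^k-\bar G^k+\bar s^k$. Expanding $P_k$ yields
$$\langle\bar G^k,y^k-u\rangle-b\mu V_k\le P_{k-1}-P_k+\frac{\bar\delta^k-2b\mu}2+\frac{\|\bar G^k-\bar s^k\|^2}{2\Lambda_k}+\langle\bar s^k,y^k-u\rangle.\tag{10}$$

We sum (10) over $k=2,\dots,K$. No oracle is called in block 1, so $P_1\le b+\psi(b)/2$ and $\bar N^2=b$. Concavity gives $\sum_{k=2}^K(\bar\delta^k-2b\mu)\le\psi(N)-\psi(b)$. By (5), $\mathbb E\|\bar G^k-\bar s^k\|^2\le49b^2$.

For the last term of (10), Lemma 1(iv) gives
$$\langle\bar s^k,y^k-u\rangle\le\frac4n\sum_j\omega_j^k\Big(\frac1{h(N_j^k)}-\eta(u)\Big)+4b\bar e^k.$$
Now $\bar\omega^k=\bar N^{k+1}-\bar N^k$. Every $\nu\le\bar N^{k+1}$ satisfies $\nu\le N_j^k+2b\le3N_j^k$, and hence $h(\nu)\le3h(N_j^k)$. It follows that
$$\sum_{k=2}^K\langle\bar s^k,y^k-u\rangle\le12\int_b^N\frac{d\nu}{h(\nu)}-4\eta(u)(N-b)+4b\sum_{k=2}^K\bar e^k.$$
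Inserting these estimates into (9), and using Lemma 3 and $\eta(u)\le1$, proves (8). □

**Proof of Theorem 1:** Since $\Lambda_k\ge8\sqrt{Tb}$ and $Kb\le T$, the first term of (8) is $O(\sqrt{Tb})$. Also,
$$\bar\lambda^k\ge\psi(\bar N^k/2)\ge\sqrt T\,h(\bar N^k).$$
The sum in $\Phi$ is thus at most $\sqrt T\,h(N)=T^{1/4}\sqrt N$, and the integral equals $2T^{1/4}\sqrt N$. Therefore
$$\mathbb ER_i(u)\le C\sqrt{Tb}+\max_{0\le N\le T}\big(CT^{1/4}\sqrt N-4\eta(u)N\big).$$
The maximum is at most $CT^{3/4}$. Maximising the quadratic in $\sqrt N$ shows that it is also at most $C^2\sqrt T/(16\eta(u))$. Since $b\lesssim1+\tau+\sigma^2$, restoring the units gives (2). □

**Proof of Theorem 2:** Since $\Lambda_k\ge2b\mu k$, the first term of (8) is $O((b/\mu)\ln(eT))$. Define the increasing function $F(N)=(N^2\ell(N)/\mu)^{1/3}$.

For $\nu\le N$ we have $\ell(\nu)\le\ell(N)N/\nu$, so the integral in $\Phi$ is at most $3F(N)$. Since $\bar N^k\le\min\{kb,N\}$, the sum in $\Phi$ is at most
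$$\frac1{2\mu^{1/3}\ell(N)^{2/3}}\sum_{k=1}^K\frac{\min\{kb,N\}^{2/3}}k\le\frac1{2\mu^{1/3}\ell(N)^{2/3}}\int_0^T\frac{\min\{\nu,N\}^{2/3}}\nu\,d\nu\le F(N).$$

It remains to bound $CF(N)-4\eta(u)N$. Let $N_0=m^{3/2}/\mu\le T$. If $N\le N_0$, then $F(N)\le F(N_0)\le(m/\mu)\ell(N_0)$. If $N>N_0$, then $N_0<T$ and so $m=\eta(u)^{-2}$. In that case
$$CF(N)-4\eta(u)N\le\sup_{y\ge0}\Big(C\Big(\frac{\ell(N_0)}\mu\Big)^{1/3}y^{2/3}-4\eta(u)y\Big)\lesssim\frac m\mu\,\ell(N_0).$$
Finally, $\ell(N_0)=\ln(e\mu T/m^{3/2})$. Restoring the units gives (3). □

## 6 Lower bounds

We first isolate the cost of the oracle. Several devices are borrowed:

- The use of phases and the reduction to the hull of the oracle answers follow [6].
- A randomly rotated chain with private directions appears in [7], building on [19].
- Decreasing offsets against parallel queries go back to [20].

The additional difficulty here is to hide a large ball. For this purpose, we thicken each element of the chain in all directions except those of later phases.

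**Lemma 5:** Let $1\le H\le T$ be an integer and $J=\lfloor T/H\rfloor$. Suppose that $a_1,\dots,a_J>0$ satisfy
$$a_j\le\frac1{2\sqrt H},\qquad\mu ja_j\le1,\qquad\sum_ja_j^2\le1.\tag{11}$$
For sufficiently large $d$, every admissible algorithm and every agent $i$, there is an instance with losses fixed in advance such that
$$\eta(x^*)\ge\frac1{40\sqrt H},\qquad\mathbb ER_i(x^*)\ge\frac H{100}\sum_ja_j.$$

*Proof:* We construct an instance with $L=D=5$ and rescale it at the end.

*The set.* Divide the first $T'=JH$ rounds into phases of length $H$, and let $j(t)$ be the phase of round $t$. Draw a uniformly random orthonormal family $w_1,\dots,w_J,e_1,\dots,e_{T'}$. Assign $w_j$ to phase $j$ and $e_t$ to phase $j(t)$. Put
$$u_j=\sum_{l\le j}a_lw_l,\qquad u=u_J,\qquad\varrho=\frac1{8\sqrt H},\qquad\varrho_t=\varrho\Big(2-\frac t{T'+1}\Big).$$
Choose $\varepsilon>0$ with $\varepsilon\le\min_ja_j/10$ and $(J+2)\varepsilon<\varrho/(T'+1)$.

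Let $B_j$ consist of the points $y\in\mathbb B$ with $|\langle y,v\rangle|\le\varepsilon$ for every family vector $v$ of a phase later than $j$. Define the pieces
$$Q_0=\{0\},\qquad Q_t=u_{j(t)}+e_t+\varrho_tB_{j(t)}\quad(1\le t\le T'),\qquad Q_{T'+1}=u+\varrho\mathbb B.$$
Let $\mathcal M\subseteq2\mathbb B$ be the convex hull of their union.

We write a non-zero query as the maximisation of $\langle c,\cdot\rangle$ with $\|c\|=1$. The oracle selects the first piece attaining the maximum. Within that piece it uses the maximising offset $y$ of least norm. A zero query returns $0$.

*The losses.* In round $t$ of phase $j$, every agent receives
$$f_t(x)=(a_j-\langle w_j,x\rangle)_++\frac1{\sqrt H}\sum_{s<t:\,j(s)=j}|\langle e_s,x\rangle|+\frac\mu2\|x-u_{j-1}\|^2.$$
At the kinks we select slope zero. After round $T'$, the loss is $\frac\mu2\|x-u\|^2$. These losses are non-negative, and their subgradients on $\mathcal M$ have norm at most $\sqrt2+3<5$.

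At $u$, the quadratic terms have total gradient $H\mu\sum_jja_jw_j$. By (11), this can be cancelled by subgradients of the hinge terms. Hence $u$ is a best decision, and its depth is at least $\varrho$. With $S=H\sum_ja_j$, its total loss is
$$\frac{H\mu}2\sum_jja_j^2\le\frac S2.\tag{12}$$

*The oracle advances by at most one piece per round.* In round $t\le T'$ of phase $j$, call $w_1,\dots,w_j,e_1,\dots,e_{t-1}$ *revealed* and the other family vectors *hidden*. Let $c^\perp$ be the component of $c$ orthogonal to the revealed vectors. Call the query *good* if $|\langle c^\perp,v\rangle|\le\varepsilon\|c^\perp\|$ for every hidden $v$.

For a good query we have $c\in B_j$. The maximum over $Q_t$ is therefore at least $\langle c,u_j\rangle-\varepsilon+\varrho_t$. The maximum over any later piece is at most $\langle c,u_j\rangle+(J+1)\varepsilon+\varrho_{t+1}$, which is smaller. So the answer lies in $Q_0\cup\dots\cup Q_t$.

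Next, delete from $B_{j(s)}$, for $1\le s\le t$, the constraints involving hidden vectors. Consider the least-norm maximiser over this relaxed set. Its component orthogonal to the revealed vectors is a multiple of $c^\perp$. Otherwise, projecting that component onto the span of $c^\perp$ would preserve feasibility and value while reducing the norm. For a good query, this maximiser therefore satisfies the deleted constraints.

Thus the oracle agrees on good queries with a *truncated oracle*, which uses only $Q_0$ and the relaxed pieces $Q_1,\dots,Q_t$. The truncated oracle depends only on the revealed vectors and $e_t$.

Run the algorithm against the truncated oracles, extending it arbitrarily to inconsistent histories. In this run, the queries of round $t$ depend only on the random seed, the masks and the revealed vectors. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-2T$. By Markov's inequality and a union bound, some query fails to be good with probability at most
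$$\frac{2nT^2}{(d-2T)\varepsilon^2}.$$
For large $d$ this is at most $1/10$. When all queries are good, the true and truncated runs coincide, by induction on $t$.

*The decisions.* Every decision in round $t$ lies in the convex hull of $0$ and all answers received in the network before round $t$. To see this, replace $\mathcal M$ by that hull, keep the losses, and let the oracle repeat the recorded answers. This is a valid instance. With the same seed and masks it produces the same decision, which must be feasible.

Suppose that all queries are good. In round $t$ of phase $j$, put
$$g_t=-w_j+H^{-1/2}\sum_{s<t:\,j(s)=j}e_s ,$$
so that $f_t(x)\ge a_j+\langle g_t,x\rangle$. Let $x\in Q_s$ with $1\le s<t$. If $j(s)=j$, then
$$\langle g_t,x\rangle\ge-a_j+H^{-1/2}-2\sqrt2\varrho>0.$$
If $j(s)<j$, then
$$\langle g_t,x\rangle\ge-2\varrho(1+\sqrt H)\varepsilon\ge-\varepsilon.$$
By linearity, $\langle g_t,x_i(t)\rangle\ge-\varepsilon$, and so $f_t(x_i(t))\ge0.9a_j$.

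The expected total loss is thus at least $0.81S$. By (12), the expected regret is at least $0.31S$, and the same bound holds for some fixed orthonormal family. Replacing $\mathcal M$ by $\mathcal M/5$ and $f_t(x)$ by $f_t(5x)/25$ gives $L=D=1$, preserves $\mu$, and proves the lemma. □

The remaining terms come from standard estimation arguments. The use of distant agents follows [9].

**Lemma 6:** Under the conditions of Theorem 3, for each $V\in\{1+\Delta,\sigma^2\}$ there are an instance with $\eta(x^*)\ge1/4$ and an agent $i$ such that
$$\mathbb ER_i(x^*)\gtrsim\sqrt{VT}\quad\text{if }\mu=0,\qquad\mathbb ER_i(x^*)\gtrsim\frac V\mu\ln(eT)\quad\text{if }\mu>0.$$

*Proof:* Let $\mathcal M=\frac12\mathbb B$, and write $x^{(1)}$ for the first coordinate. For $\zeta_{t,j}\in\{-1,0,1\}$, consider the $(1,\mu)$-losses
$$f_{t,j}(x)=\tfrac\mu2\|x\|^2-\tfrac14\zeta_{t,j}x^{(1)}+\tfrac14\big(|x^{(1)}|-\tfrac14\big)_+ .$$
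Projection onto the segment $[-\frac14,\frac14]$ of the first axis does not increase any loss. A best decision therefore lies on this segment, and we may score each decision by its projection. Given a parameter $\vartheta$, we generate the signs in one of two ways.

*Network.* One endpoint $i$ of a diameter has at least $n/2$ agents at distance at least $\Delta/2$. Use phases of length $H=\max\{1,\lceil\Delta/2\rceil\}$. In each phase these agents share a fresh sign of mean $\vartheta$, and the others have $\zeta_{t,j}=0$. The sign cannot affect a decision of agent $i$ within its phase. Let $\beta\ge1/2$ be the fraction of distant agents and put $I=1/H$. Then $\beta^2/I\gtrsim1+\Delta$.

*Sampling.* All signs are independent, and $\zeta_{t,j}$ has mean $\beta_j\vartheta$, where $\beta_j=p_{\min}/p_j$. A sign affects the feedback only if the first coordinate is sampled. Put $\beta=\frac1n\sum_j\beta_j$ and $I=\sum_jp_j\beta_j^2\ge p_{\min}$. Then $\beta^2/I=\sigma^2$.

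In both cases, given $\vartheta$, the decision $x_i(t)$ is independent of the current signs. The mean global loss on the segment is $\frac\mu2x^2-\frac14\beta\vartheta x$. The decision depends on $\vartheta$ only through independent signs with means $c_l\vartheta$, where $0\le c_l\le1$ and $\mathbb E\sum_lc_l^2\le(t-1)I$.

For $\mu=0$, draw $\vartheta=\pm\epsilon$ uniformly, with $\epsilon=1/(4\sqrt{TI})\le1/4$. The Kullback–Leibler divergence between the two laws of the data is at most $3\epsilon^2TI=3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E[\operatorname{sign}(\vartheta)x_i(t)]\le1/8$. The expected regret against $\operatorname{sign}(\vartheta)/4$ is then at least $T\beta\epsilon/32\gtrsim\sqrt{VT}$.

For $\mu>0$, give $\vartheta$ the density $(2/\mu)\cos^2(\pi\vartheta/\mu)$ on $[-\mu/2,\mu/2]$. The van Trees inequality [21] bounds the mean squared error of any estimator below by $1/(I_{\rm data}+I_{\rm prior})$. Here the expected Fisher information of the data is $I_{\rm data}\le\frac43(t-1)I$, and that of the prior is $I_{\rm prior}=4\pi^2/\mu^2$.

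Apply this inequality to the estimator $4\mu x_i(t)/\beta$. The expected regret against $\beta\vartheta/(4\mu)$ is at least
$$\frac{\beta^2}{32\mu}\sum_{t=1}^T\frac1{\frac43(t-1)I+4\pi^2/\mu^2}\gtrsim\frac V\mu\ln\Big(1+\frac{\mu^2IT}{3\pi^2}\Big).$$
The condition on $T$ gives $\mu^2IT\ge\sqrt{C_0T}$, so the logarithm is $\gtrsim\ln(eT)$.

In both cases the regret against $x^*$ is no smaller. Fixing a suitable realisation of the signs completes the proof. □

**Proof of Theorem 3:** A maximum of three terms is at least their average. By Lemma 6, it therefore suffices to obtain the last terms of (2) and (3).

For $\mu=0$, take $H=\lfloor\min\{\sqrt T,1/(1600\eta^2)\}\rfloor\ge1$ and $a_j=1/(2\sqrt J)$. Since $J\ge H$, condition (11) holds. Lemma 5 gives depth at least $\eta$ and
$$\mathbb ER_i(x^*)\gtrsim H\sqrt J\gtrsim\sqrt{HT}\gtrsim\min\{T^{3/4},\sqrt T/\eta\}.$$

For $\mu>0$, the number $m=\min\{\eta^{-2},(\mu T)^{2/3}\}$ is at least 1600 when $C_0$ is large. Take
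$$H=\lfloor m/1600\rfloor,\qquad j_0=\max\{\mu^{-2},2\sqrt H/\mu\},\qquad a_j=\frac1{\mu(j+j_0)}.$$
Condition (11) holds, because $a_j\le1/(\mu j_0)$ and $\sum_ja_j^2\le1/(\mu^2j_0)$. Lemma 5 gives depth at least $\eta$ and
$$\mathbb ER_i(x^*)\gtrsim\frac m\mu\ln\Big(1+\frac T{4Hj_0}\Big).$$

If $j_0=2\sqrt H/\mu$, then $T/(4Hj_0)\ge e\mu T/m^{3/2}$. Otherwise $4H\le\mu^{-2}$, and so $T/(4Hj_0)\ge\mu^4T\ge\sqrt T$, while $e\mu T/m^{3/2}\le T$. In either case the logarithm is at least $\frac12\ln(e\mu T/m^{3/2})$. □

## 7 Conclusion

We have determined how much an interior optimum helps in distributed projection-free online learning with sampled coordinates. For convex losses and horizons as in Theorem 3, the dimension-free minimax regret is of order
$$LD\sqrt{T\big(1+\Delta+\sigma^2+\min\{\sqrt T,D^2/\eta^2\}\big)}.$$
For strongly convex losses, it passes from $\log T$ to $T^{2/3}$ as the optimum approaches the boundary. Algorithm 1 attains both rates without knowing the depth.

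The lower bounds concern high dimension and agents that know the set only through a starting point and the oracle. They do not rule out better bounds in fixed dimension, for smooth losses, or when a large inscribed ball is supplied.
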